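# Generic Hölder continuity of lexicographic quasiequilibrium problems with analytic data on a cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solution map of a parametric lexicographic quasiequilibrium problem with finitely many levels. The upper semicontinuity theorem of Wangkeeree, Bantaojai and Yimmuang requires the set of ties of the first level to be lower semicontinuous. At a prescribed parameter we weaken this hypothesis and prove a converse. Our main result concerns problems on a finite-dimensional cube whose data are built semialgebraically from continuous functions that are real analytic in the decision variables. The parameter may range over any Baire space. With no convexity, monotonicity or Slater condition, and no semicontinuity hypothesis on the constraints or the ties, the solution map is locally Hölder continuous, with respect to the uniform distance between the data, on an open dense set of parameters. At each such parameter it is lower semicontinuous, and it is upper semicontinuous and closed exactly when its value is closed. The result fails for $C^\infty$ data.

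**Keywords:** lexicographic quasiequilibrium problem; semicontinuity; Hölder continuity; subanalytic set; Baire category

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] is a common format for optimization problems, variational inequalities and Nash equilibria. When several objectives are ranked by priority, one obtains its lexicographic version, whose solvability was studied by Bianchi, Konnov and Pini [2]. The lexicographic cone is not closed, so a limit of solutions need not be a solution, even for polynomial data.

Stability of these problems has been examined by several authors. Anh, Duy and Khanh [3] gave sufficient conditions for upper semicontinuity, closedness and continuity of the solution map. Well-posedness is treated in [4, 5] and Painlevé–Kuratowski convergence in [6]. The work closest to ours is that of Wangkeeree, Bantaojai and Yimmuang [7], who allowed both constraint maps to depend on the decision variable. Their Theorem 3.2 gives upper semicontinuity and closedness when, among other things, the set $Z(x,\lambda)$ of points tied with $x$ at the first level is lower semicontinuous. This can fail at every parameter of a very simple family (Example 3.4 below). Their Theorem 4.2 concerns lower semicontinuity under concavity assumptions. Its proof uses a strict solution of the first level, and no such solution exists when the two constraint maps coincide.

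Another line of work gives continuity at most parameters. Fort's theorem [8] does so for maps already known to be semicontinuous, which is the property missing here. Daniilidis and Pang [9] proved that a closed-valued map with semialgebraic, or more generally o-minimal, graph is strictly continuous outside a set of lower dimension; see also [10]. These results need a finite-dimensional parameter and a family that is definable jointly in the parameter and the decision variable. A continuous family of analytic functions has infinitely many independently varying coefficients and in general has no such structure. For continuous families of holomorphic functions, Denkowski [11] studied Łojasiewicz inequalities with an exponent independent of the parameter. We know of no earlier generic continuity theorem for lexicographic problems whose analytic data depend merely continuously on the parameter.

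Our main result, Theorem 4.4, is such a theorem. Suppose that the decision set is a finite-dimensional cube, that the parameter space is a Baire space, and that the data are of analytic type (Definition 4.1). Then, on an open dense set of parameters:

- all four hypotheses of [7, Theorem 3.2] can be replaced by the necessary condition that the unperturbed solution set be closed;
- lower semicontinuity holds with none of the hypotheses of [7, Theorem 4.2];
- the solution sets satisfy a local Hölder estimate in terms of the uniform distance between the data.

The family is prescribed and may be degenerate at every parameter. The key step, Lemma 4.2, shows that a statement of the form $\forall\exists\forall$ about analytic maps on cubes defines an $F_\sigma$ set of maps.

Section 2 formulates the problem and collects the tools. Section 3 extends [7, Theorem 3.2] at a prescribed parameter, in general spaces, and proves a converse. Section 4 contains the main theorem and examples that mark its limits.

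## 2 Preliminaries

Let $A$ be a nonempty subset of a Hausdorff topological vector space $X$, and let $\Lambda$ be a topological space. Let $K_1,K_2:A\times\Lambda\to2^A$ and $f=(f_1,\dots,f_n):A\times A\times\Lambda\to\mathbb R^n$. We write $v\ge_L0$ if $v=0$ or the first nonzero coordinate of $v$ is positive. The problem of [7] is

$$(\mathrm{GLQEP}_\lambda)\qquad\text{find }x\in K_1(x,\lambda)\text{ such that }f(x,y,\lambda)\ge_L0\text{ for all }y\in K_2(x,\lambda).$$

Its solution set $S_f(\lambda)$ is allowed to be empty. Put $S_0(\lambda)=E(\lambda)=\{x\in A:x\in K_1(x,\lambda)\}$ and $Z_0=K_2$. For $0\le k<n$ put

$$\begin{aligned}
S_{k+1}(\lambda)&=\{x\in S_k(\lambda):f_{k+1}(x,y,\lambda)\ge0\text{ for all }y\in Z_k(x,\lambda)\},\\
Z_{k+1}(x,\lambda)&=\{y\in Z_k(x,\lambda):f_{k+1}(x,y,\lambda)=0\}.
\end{aligned}$$

Then $S_f=S_n$, and $Z_1$ is the map $Z$ of [7].

**Definition 2.1** A map $S:\Lambda\to2^X$ is

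(i) *upper semicontinuous* (usc) at $\bar\lambda$ if every open set containing $S(\bar\lambda)$ contains $S(\lambda)$ for all $\lambda$ near $\bar\lambda$;

(ii) *lower semicontinuous* (lsc) at $\bar\lambda$ if every open set meeting $S(\bar\lambda)$ meets $S(\lambda)$ for all $\lambda$ near $\bar\lambda$;

(iii) *closed* at $\bar\lambda$ if every $x\notin S(\bar\lambda)$ has a neighborhood that misses $S(\lambda)$ for all $\lambda$ near $\bar\lambda$.

Euclidean spaces carry the maximum norm, $\mathbb B$ is the closed unit ball, $I=[0,1]$, and $\operatorname{dist}(v,\emptyset)=+\infty$. We denote by $\mathcal A_m^q$ the space of maps $I^m\to\mathbb R^q$ that extend real analytically to some neighborhood of $I^m$. It carries the supremum norm on $I^m$. The cube $I^0$ is a point.

*Definable* means globally subanalytic. We use the following published facts.

**(G1)** Semialgebraic sets and graphs of maps in $\mathcal A_m^q$ are definable. The definable sets are closed under Boolean operations, products and projections, and hence under first-order definitions. A bounded set is definable if and only if it is subanalytic in the ambient Euclidean space [12].

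**(G2)** A definable subset of $I^m\times I^k$ that projects onto $I^m$ contains the graph of a definable map $I^m\to I^k$, and this graph has dimension $m$. A definable set and its closure have the same dimension [13, Chapters 4 and 6].

**(G3)** (Uniformization) A compact subanalytic set of dimension at most $m$ is the image, under an analytic map, of a compact real analytic manifold of dimension at most $m$ [14, Theorem 0.1].

**(G4)** (Rectilinearization) Let $V$ be a subanalytic subset of a compact connected analytic manifold $Y$ of dimension $k$. There are $c>0$ and finitely many analytic maps $\varphi_i:\mathbb R^k\to Y$ such that the sets $\varphi_i([-c,c]^k)$ cover $Y$ and each $\varphi_i^{-1}(V)$ is a union of quadrants [14, Theorem 0.2]. A *quadrant* is a set $\{u:\operatorname{sgn}u_\nu=e_\nu\text{ for all }\nu\}$ with $e\in\{-1,0,1\}^k$.

**(G5)** (Łojasiewicz inequality) Let $u,w:C\to[0,1]$ be continuous definable functions on a compact set, with $w=0$ wherever $u=0$. Then $u\ge cw^r$ for some $c,r>0$ [14, Theorem 6.4]. Consequently $(w/2)^N\le u$ for all sufficiently large integers $N$.

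The next two lemmas are standard, and we include their short proofs.

**Lemma 2.2** *Let $m\ge1$, and let $V\subseteq\mathbb R^q$ be a nonempty bounded definable set of dimension at most $m$. There are $\psi_1,\dots,\psi_J\in\mathcal A_m^q$ such that $V=\bigcup_j\psi_j((0,1]^m)$.*

*Proof* By (G2) and (G3), $\operatorname{cl}V=\pi(Y)$, where $\pi$ is analytic and $Y$ is a compact manifold of dimension at most $m$. Apply (G4) to $\pi^{-1}(V)$ on each of the finitely many components of $Y$. This writes $V$ as a finite union of sets $\pi\circ\varphi_i(Q\cap[-c,c]^k)$, where $k\le m$ and $Q$ is a quadrant. If $Q$ has sign vector $e$, then $Q\cap[-c,c]^k$ is the image of $(0,1]^m$ under $t\mapsto c(e_1t_1,\dots,e_kt_k)$. □

**Lemma 2.3**

(i) *The space $\mathcal A_m^q$ is $\sigma$-compact. So is its closed subset $\mathcal D_m^q=\{\psi\in\mathcal A_m^q:\psi(I^m)\subseteq I^q\}$.*

(ii) *Composition $\mathcal A_q^r\times\mathcal D_m^q\to\mathcal A_m^r$ is continuous.*

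(iii) *If $Y,D$ are metric spaces and $D$ is $\sigma$-compact, the projection to $Y$ of an $F_\sigma$ subset of $Y\times D$ is $F_\sigma$.*

*Proof* (i) Each element extends, for some integer $j$, to a holomorphic map bounded by $j$ on $\{z\in\mathbb C^m:\operatorname{dist}(z,I^m)<1/j\}$. For fixed $j$, the elements with such an extension form a compact set by Montel's theorem.

(ii) We have $\|b'\circ\psi'-b\circ\psi\|\le\|b'-b\|+\|b\circ\psi'-b\circ\psi\|$, and $b$ is uniformly continuous.

(iii) Projection along a compact factor is a closed map. □

## 3 The upper semicontinuity and closedness of $S_f$ at a prescribed parameter

Fix $\bar\lambda\in\Lambda$. We say that $f_k$ satisfies **(C)** if the following holds whenever $\bar x\in E(\bar\lambda)$, $\bar y\in K_2(\bar x,\bar\lambda)$ and $f_k(\bar x,\bar y,\bar\lambda)<0$:

$$f_k(x,y,\lambda)<0\quad\text{for all }(x,y,\lambda)\text{ near }(\bar x,\bar y,\bar\lambda)\text{ with }x\in E(\lambda),\ y\in K_2(x,\lambda).$$

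This is the level-set closedness used in [7], written with neighborhoods instead of sequences.

Let $\bar x\in S_k(\bar\lambda)$. A point $\bar y\in Z_k(\bar x,\bar\lambda)$ is *persistent* if each neighborhood of $\bar y$ meets $Z_k(x,\lambda)$ for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $x\in S_k(\lambda)$. The following lemma localizes the argument of [7].

**Lemma 3.1** *Let $S_k$ be usc at $\bar\lambda$, with $S_k(\bar\lambda)$ compact, and let $f_{k+1}$ satisfy* (C). *Assume*

$(\mathrm W_k)$ *for each $\bar x\in S_k(\bar\lambda)\setminus S_{k+1}(\bar\lambda)$, at least one $\bar y\in Z_k(\bar x,\bar\lambda)$ with $f_{k+1}(\bar x,\bar y,\bar\lambda)<0$ is persistent.*

*Then $S_{k+1}$ is usc and closed at $\bar\lambda$, and $S_{k+1}(\bar\lambda)$ is compact.*

*Proof* Let $\bar x\notin S_{k+1}(\bar\lambda)$. If $\bar x\notin S_k(\bar\lambda)$, separate $\bar x$ from this compact set by disjoint open sets. Since $S_k$ is usc, a neighborhood of $\bar x$ misses $S_k(\lambda)$ for $\lambda$ near $\bar\lambda$.

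If $\bar x\in S_k(\bar\lambda)$, take $\bar y$ from $(\mathrm W_k)$. By (C) and persistence, for all $(x,\lambda)$ near $(\bar x,\bar\lambda)$ with $x\in S_k(\lambda)$ there is $y\in Z_k(x,\lambda)$ with $f_{k+1}(x,y,\lambda)<0$. Thus $x\notin S_{k+1}(\lambda)$. Hence $S_{k+1}$ is closed at $\bar\lambda$, and $S_{k+1}(\bar\lambda)$ is a closed subset of a compact set.

Now let $O\supseteq S_{k+1}(\bar\lambda)$ be open. Cover the compact set $S_k(\bar\lambda)\setminus O$ by finitely many open sets $O_i$ that miss $S_{k+1}(\lambda)$ for $\lambda$ near $\bar\lambda$. For $\lambda$ near $\bar\lambda$ we also have $S_k(\lambda)\subseteq O\cup\bigcup_iO_i$, and therefore $S_{k+1}(\lambda)\subseteq O$. □

**Theorem 3.2** *Assume that*

(i) *$E$ is usc at $\bar\lambda$ and has a compact value there;*

(ii) *$f_1,\dots,f_n$ satisfy* (C);

(iii) *$(\mathrm W_k)$ holds for $k=0,\dots,n-1$.*

*Then $S_f$ is usc and closed at $\bar\lambda$.*

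*Proof* Apply Lemma 3.1 successively for $k=0,\dots,n-1$. □

Lower semicontinuity of $K_2$ and of $Z$ gives $(\mathrm W_0)$ and $(\mathrm W_1)$, so Theorem 3.2 contains [7, Theorem 3.2]. The next result identifies the exact condition under which the conclusion holds for every choice of the next level.

**Proposition 3.3** *Fix $K_1,K_2,f_1,\dots,f_k$, and let $S_k$ be usc at $\bar\lambda$ with $S_k(\bar\lambda)$ compact. The following are equivalent.*

(a) *For each $\bar x\in S_k(\bar\lambda)$, all points of $Z_k(\bar x,\bar\lambda)\setminus\{\bar x\}$ are persistent.*

(b) *$S_{k+1}$ is usc and closed at $\bar\lambda$ for every $f_{k+1}$ that satisfies* (C) *and vanishes for $y=x$.*

(c) *$S_{k+1}$ is closed at $\bar\lambda$ for every continuous $f_{k+1}$ that is independent of $\lambda$ and vanishes for $y=x$.*

*Proof* If $f_{k+1}$ vanishes for $y=x$, then $f_{k+1}(\bar x,\bar y,\bar\lambda)<0$ forces $\bar y\ne\bar x$. So (a) implies (b) by Lemma 3.1. Clearly (b) implies (c).

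Suppose that (a) fails at $\bar x$ and $\bar y\ne\bar x$. There is then an open set $V\ni\bar y$, with $\bar x\notin V$, such that every neighborhood of $(\bar x,\bar\lambda)$ contains a pair $(x,\lambda)$ with $x\in S_k(\lambda)$ and $Z_k(x,\lambda)\cap V=\emptyset$. Since $X$ is completely regular, there is a continuous $\chi:X\to[0,1]$ with $\chi(\bar y)=1$ and $\chi=0$ outside $V$. Put

$$f_{k+1}(x,y,\lambda)=\chi(y)\bigl(\chi(x)-\chi(y)\bigr).$$

Each of the above pairs has $x\in S_{k+1}(\lambda)$, while $f_{k+1}(\bar x,\bar y,\bar\lambda)=-1$. Hence (c) fails. □

**Example 3.4** (The map $Z$ may fail to be lsc at every parameter) Let $A=K_1=K_2=I^2$, let $F=(F_1,F_2):A\times\Lambda\to\mathbb R^2$ be continuous, and put

$$f(x,y,\lambda)=\bigl(x_1(y_2-x_2),\ \langle F(x,\lambda),y-x\rangle\bigr).$$

Then $S_1(\lambda)=\{x\in A:x_1x_2=0\}$. On this set, $Z_1(x,\lambda)=A$ if $x_1=0$, and $Z_1(x,\lambda)=I\times\{0\}$ otherwise. So $Z_1$ is not lsc at $(0,\bar\lambda)$ for any $\bar\lambda$, and [7, Theorem 3.2] never applies.

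Theorem 3.2 applies whenever $F_2(0,\bar\lambda)\ge0$. Indeed, only $\bar x=0$ needs checking. If it is not a solution, then $F_1(0,\bar\lambda)<0$, and the persistent point $\bar y=(1,0)$ serves in $(\mathrm W_1)$.

On the other hand, $F\equiv(0,-1)$ gives $S_f(\lambda)=((0,1]\times\{0\})\cup\{(0,1)\}$, which is not closed.

## 4 The generic semicontinuity and Hölder continuity of $S_f$

From now on $X=\mathbb R^d$ and $A=I^d$, with $d\ge1$.

**Definition 4.1** The family $(\mathrm{GLQEP}_\lambda)_{\lambda\in\Lambda}$ is *of analytic type* if

$$K_j(x,\lambda)=\{y\in A:a(x,y,\lambda)\in\Omega_j\}\quad(j=1,2),\qquad f=\Phi\circ a,$$

where

(i) $a:A\times A\times\Lambda\to\mathbb R^p$ is continuous, and $a(\cdot,\cdot,\lambda)\in\mathcal A_{2d}^p$ for each $\lambda$;

(ii) the sets $\Omega_1,\Omega_2\subseteq\mathbb R^p$ and the map $\Phi:\mathbb R^p\to\mathbb R^n$ are semialgebraic.

The distance between the data at two parameters is

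$$\rho(\lambda,\mu)=\max_{x,y\in A}\|a(x,y,\lambda)-a(x,y,\mu)\|.$$

The sets $\Omega_j$ need not be closed, and $\Phi$ need not be continuous. Thus strict inequalities, maxima and finite case distinctions are allowed. The neighborhood on which $a(\cdot,\cdot,\lambda)$ is analytic may depend on $\lambda$.

We first introduce an auxiliary problem. Let $\Omega\subseteq\mathbb R^q$ be semialgebraic. Its complement is a finite union of sets of the form $\{P=0,Q_1>0,\dots,Q_r>0\}$ with polynomials $P,Q_1,\dots,Q_r$. Hence it can be written as $\bigcup_i(\Gamma_i\setminus\Delta_i)$, where $i$ runs over a nonempty finite set and $\Gamma_i,\Delta_i$ are closed and semialgebraic. Put

$$\alpha_i(v)=\min\{1,\operatorname{dist}(v,\Gamma_i)\},\qquad\beta_i(v)=\min\{1,\operatorname{dist}(v,\Delta_i)\}.$$

These functions are semialgebraic and $1$-Lipschitz, and

$$v\in\Omega\iff\text{for every }i,\ \alpha_i(v)=0\text{ implies }\beta_i(v)=0.\tag{4.1}$$

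For an integer $N\ge1$, $s\in[0,\frac12]$ and $e\ge0$, define the closed set

$$\Omega^N(s,e)=\{v:(s\beta_i(v))^N\le\alpha_i(v)+e\text{ for every }i\}.$$

By (4.1), $\Omega^N(s,0)\subseteq\Omega$ when $s>0$. For $b\in\mathcal A_{2d}^q$, the exact and relaxed solution sets are

$$\begin{aligned}
S(b)&=\{x\in A:b(x,y)\in\Omega\text{ for all }y\in A\},\\
R_N(b;s,e)&=\{x\in A:b(x,y)\in\Omega^N(s,e)\text{ for all }y\in A\}.
\end{aligned}$$

Since $Ns^N\le1$, the function $(s\beta_i)^N-\alpha_i$ is $2$-Lipschitz. Therefore

$$\|b-b'\|\le\varepsilon\quad\Longrightarrow\quad R_N(b;s,e)\subseteq R_N(b';s,e+2\varepsilon).\tag{4.2}$$

This relaxation is in the spirit of exact penalization by the Łojasiewicz inequality [15] and of the compact approximations of Gabrielov and Vorobjov [16].

The next lemma supplies the uniformity in $b$ that we need. Its proof certifies a true statement by finitely many auxiliary analytic maps. That idea is suggested by the axiomatization of restricted analytic functions in [17], although no result of [17] is used.

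**Lemma 4.2** *For every semialgebraic $\Omega\subseteq\mathbb R^q$ and all integers $m,k,l\ge0$, the set*

$$T(m,k,l;\Omega)=\{b\in\mathcal A_{m+k+l}^q:\ \forall x\in I^m\ \exists y\in I^k\ \forall z\in I^l,\ b(x,y,z)\in\Omega\}$$

*is an $F_\sigma$ subset of $\mathcal A_{m+k+l}^q$.*

*Proof* *Step 1: $m=k=0$.* If $b(I^l)\subseteq\Omega$, then (4.1) and (G5) give an $N$ with $(\beta_i\circ b/2)^N\le\alpha_i\circ b$ for all $i$. Hence

$$T(0,0,l;\Omega)=\bigcup_{N\ge1}\{b:b(I^l)\subseteq\Omega^N(\tfrac12,0)\},$$

which is a countable union of closed sets.

*Step 2: $m=0$.* The map $(b,y)\mapsto b(y,\cdot)$ is continuous. By Step 1, the pairs $(b,y)$ with $b(y,\cdot)\in T(0,0,l;\Omega)$ form an $F_\sigma$ set. Its projection along $I^k$ is $T(0,k,l;\Omega)$, which is therefore $F_\sigma$.

*Step 3: induction on $m$.* Let $m\ge1$, and assume the lemma for $m-1$. For $J\ge1$, consider tuples

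$$(b,\psi_1,\dots,\psi_J)\in\mathcal A_{m+k+l}^q\times(\mathcal D_m^{m+k})^J.$$

Write $\psi_j=(\xi_j,\eta_j)$, with $\xi_j:I^m\to I^m$ and $\eta_j:I^m\to I^k$. Let $\mathcal W_J$ be the set of tuples with the following three properties.

1. $\bigcup_j\xi_j(I^m)=I^m$.
2. $b(\xi_j(t),\eta_j(t),z)\in\Omega$ for all $j$, all $t\in(0,1]^m$ and all $z\in I^l$.
3. For all $j$, all $\nu\le m$ and all $t\in I^m$ with $t_\nu=0$, there is $y\in I^k$ such that $b(\xi_j(t),y,z)\in\Omega$ for all $z\in I^l$.

Property 1 defines a closed set. Indeed, it says that $\max_{x\in I^m}\min_{j,t}\|x-\xi_j(t)\|=0$, and this quantity is continuous in $(\xi_1,\dots,\xi_J)$.

Property 2 says that each of the analytic maps

$$(t,z)\mapsto\bigl(t_1\cdots t_m,\ b(\psi_j(t),z)\bigr),\qquad(t,z)\in I^{m+l},$$

takes all its values in the semialgebraic set $(\{0\}\times\mathbb R^q)\cup(\mathbb R\times\Omega)$. By Step 1 and Lemma 2.3(ii), it defines an $F_\sigma$ set.

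Identify each facet $\{t_\nu=0\}$ with $I^{m-1}$. Property 3 then says that finitely many maps $(t,y,z)\mapsto b(\xi_j(t),y,z)$ belong to $T(m-1,k,l;\Omega)$. By the induction hypothesis and Lemma 2.3(ii), it also defines an $F_\sigma$ set.

Thus $\mathcal W_J$ is $F_\sigma$. By Lemma 2.3(i) and (iii), so is its projection $T_J$ to the first factor. It remains to prove that

$$T(m,k,l;\Omega)=\bigcup_{J\ge1}T_J.$$

Let $b\in T_J$ and $x\in I^m$. By property 1, $x=\xi_j(t)$ for some $j$ and $t$. If $t\in(0,1]^m$, property 2 shows that $y=\eta_j(t)$ is a suitable choice. Otherwise property 3 supplies $y$. So $b\in T(m,k,l;\Omega)$.

Conversely, let $b\in T(m,k,l;\Omega)$. The set

$$\{(x,y)\in I^m\times I^k:b(x,y,z)\in\Omega\text{ for all }z\in I^l\}$$

is definable and projects onto $I^m$. By (G2) it contains a definable graph $V$ over $I^m$, of dimension $m$. Lemma 2.2 gives $V=\bigcup_{j\le J}\psi_j((0,1]^m)$, and $\psi_j\in\mathcal D_m^{m+k}$ by continuity. Properties 1 and 2 hold by the choice of $V$. Property 3 holds because $b\in T(m,k,l;\Omega)$. Hence $b\in T_J$. □

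Now fix $\Omega$ and the functions $\alpha_i,\beta_i$. For integers $N,M\ge1$, let $\mathcal P_{N,M}$ be the set of $b\in\mathcal A_{2d}^q$ such that, for all $s\in(0,\frac12]$,

$$S(b)\subseteq R_N(b;s,0)+s\mathbb B\tag{4.3}$$

and

$$R_N(b;s,s^M)\subseteq S(b)+s\mathbb B.\tag{4.4}$$

**Lemma 4.3** *Each $\mathcal P_{N,M}$ is $F_\sigma$, and these sets cover $\mathcal A_{2d}^q$.*

*Proof* Consider the quantifiers

$$\forall(x,s)\in A\times[0,\tfrac12]\quad\exists(y,x')\in A\times A\quad\forall y'\in A.$$

Inclusion (4.3), for all $s\in(0,\frac12]$, is equivalent to these quantifiers followed by

$$s=0,\quad\text{or}\quad b(x,y)\notin\Omega,\quad\text{or}\quad\bigl[\|x-x'\|\le s\text{ and }b(x',y')\in\Omega^N(s,0)\bigr].$$

Likewise, (4.4) is equivalent to the same quantifiers followed by

$$s=0,\quad\text{or}\quad b(x,y)\notin\Omega^N(s,s^M),\quad\text{or}\quad\bigl[\|x-x'\|\le s\text{ and }b(x',y')\in\Omega\bigr].$$

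Both are semialgebraic conditions, independent of $b$, on the value of the analytic map

$$(x,s,y,x',y')\mapsto\bigl(s,\ x-x',\ b(x,y),\ b(x',y')\bigr).$$

This map depends continuously on $b$. After rescaling $s$ to range over $I$, Lemma 4.2 shows that $\mathcal P_{N,M}$ is $F_\sigma$.

Next fix $b\in\mathcal A_{2d}^q$. We find $N$ and $M$ with $b\in\mathcal P_{N,M}$.

*Choice of $N$.* If $S(b)=\emptyset$, take $N=1$. Otherwise $S(b)$ is a nonempty definable subset of $A$. Lemma 2.2 gives $S(b)=\bigcup_j\psi_j((0,1]^d)$ with $\psi_j\in\mathcal D_d^d$. Let $L\ge1$ be a common Lipschitz constant of the $\psi_j$.

On $I^d\times A$, the function $t_1\cdots t_d\,\beta_i(b(\psi_j(t),y))$ vanishes wherever $\alpha_i(b(\psi_j(t),y))$ does. This is clear if some $t_\nu$ is zero, and it follows from (4.1) otherwise. By (G5) there is $N_0\ge1$ such that

$$\bigl(\tfrac12t_1\cdots t_d\,\beta_i(b(\psi_j(t),y))\bigr)^{N_0}\le\alpha_i(b(\psi_j(t),y))\quad\text{for all }i,j,t,y.\tag{4.5}$$

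Choose an integer $\kappa$ with $2^{\kappa-d}\ge2L^d$, and put $N=\kappa N_0$.

Let $x=\psi_j(t)\in S(b)$ and $s\in(0,\frac12]$. Put $t'_\nu=\max\{t_\nu,s/L\}$ and $x'=\psi_j(t')$. Then $\|x-x'\|\le s$. For every $\beta\in[0,1]$,

$$(s\beta)^\kappa\le s^\kappa\beta\le\tfrac12(s/L)^d\beta\le\tfrac12t'_1\cdots t'_d\,\beta.$$

Together with (4.5) at $t'$, this gives $x'\in R_N(b;s,0)$. So (4.3) holds.

*Choice of $M$.* For $(x,s)\in A\times[0,\frac12]$ put

$$G(x,s)=\max_{i,\ y\in A}\max\bigl\{0,\ (s\beta_i(b(x,y)))^N-\alpha_i(b(x,y))\bigr\},\qquad\delta(x)=\min\{1,\operatorname{dist}(x,S(b))\}.$$

Both functions are continuous and definable, with values in $[0,1]$. If $G(x,s)=0$, then $s=0$ or $x\in S(b)$, and so $s\delta(x)=0$. By (G5), $(s\delta(x)/2)^{M_0}\le G(x,s)$ for some $M_0\ge1$. Put $M=4M_0$.

If $s\in(0,\frac12]$ and $x\in R_N(b;s,s^M)$, then $G(x,s)\le s^{4M_0}$. Hence $\delta(x)\le2s^3<s<1$, so $S(b)$ has a point within distance $s$ of $x$. This proves (4.4). □

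We can now prove the main result.

**Theorem 4.4** *Let $A=I^d$, and let $(\mathrm{GLQEP}_\lambda)_{\lambda\in\Lambda}$ be of analytic type.*

(a) *There are closed sets $\Lambda_1,\Lambda_2,\dots$ covering $\Lambda$, and integers $M_j\ge1$, such that*

$$S_f(\lambda)\subseteq S_f(\mu)+4\rho(\lambda,\mu)^{1/M_j}\,\mathbb B$$

*whenever $\lambda,\mu\in\Lambda_j$ and $\rho(\lambda,\mu)\le2^{-M_j-1}$.*

*If $\Lambda$ is a Baire space, there is an open dense set $\Lambda_0\subseteq\Lambda$ such that the following hold at every $\bar\lambda\in\Lambda_0$.*

(b) *For some neighborhood $U$ of $\bar\lambda$ and some integer $M\ge1$,*

$$S_f(\lambda)\subseteq S_f(\mu)+4\rho(\lambda,\mu)^{1/M}\,\mathbb B\quad\text{for all }\lambda,\mu\in U.\tag{4.6}$$

*In particular, the problem is solvable either at all points of $U$ or at none.*

(c) *$S_f$ is lsc at $\bar\lambda$, and $\lambda\mapsto\operatorname{cl}S_f(\lambda)$ is usc, lsc and closed at $\bar\lambda$.*

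(d) *$S_f$ is both usc and closed at $\bar\lambda$ if and only if the set $S_f(\bar\lambda)$ is closed.*

*Proof* Put $q=2p$ and $b_\lambda(x,y)=(a(x,x,\lambda),a(x,y,\lambda))$, and let

$$\Omega=\Omega_1\times\{v\in\mathbb R^p:v\notin\Omega_2\text{ or }\Phi(v)\ge_L0\}.$$

Then $\Omega$ is semialgebraic, $S_f(\lambda)=S(b_\lambda)$ and $\|b_\lambda-b_\mu\|=\rho(\lambda,\mu)$. Since $a$ is continuous and $A\times A$ is compact, $\lambda\mapsto b_\lambda$ is continuous from $\Lambda$ to $\mathcal A_{2d}^q$.

(a) By Lemma 4.3, $\mathcal A_{2d}^q$ is a countable union of closed sets $\mathcal C_j$, each contained in some $\mathcal P_{N_j,M_j}$. The sets $\Lambda_j=\{\lambda:b_\lambda\in\mathcal C_j\}$ are closed and cover $\Lambda$.

Fix $j$, and write $N=N_j$ and $M=M_j$. Let $\lambda,\mu\in\Lambda_j$ with $\varepsilon=\rho(\lambda,\mu)\le2^{-M-1}$. If $\varepsilon=0$, the two solution sets coincide. Otherwise put $s=(2\varepsilon)^{1/M}\in(0,\frac12]$. Apply (4.3) to $b_\lambda$, then (4.2), and then (4.4) to $b_\mu$:

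$$S(b_\lambda)\subseteq R_N(b_\lambda;s,0)+s\mathbb B\subseteq R_N(b_\mu;s,s^M)+s\mathbb B\subseteq S(b_\mu)+2s\mathbb B.$$

Since $2s\le4\varepsilon^{1/M}$, assertion (a) follows.

(b) The open set $\Lambda_0=\bigcup_{j\ge1}\operatorname{int}\Lambda_j$ is dense, because $\Lambda$ is a Baire space. For $\bar\lambda\in\operatorname{int}\Lambda_j$, take $M=M_j$ and

$$U=\{\lambda\in\operatorname{int}\Lambda_j:\rho(\lambda,\bar\lambda)<2^{-M-2}\}.$$

By the triangle inequality, (a) applies to every pair of points of $U$.

(c) Put $r(\lambda)=4\rho(\lambda,\bar\lambda)^{1/M}$, which tends to $0$ as $\lambda\to\bar\lambda$. For $\lambda\in U$, (4.6) gives

$$S_f(\bar\lambda)\subseteq S_f(\lambda)+r(\lambda)\mathbb B,\qquad\operatorname{cl}S_f(\lambda)\subseteq\operatorname{cl}S_f(\bar\lambda)+r(\lambda)\mathbb B.$$

The first inclusion shows that $S_f$, and hence its closure, is lsc at $\bar\lambda$. Since $\operatorname{cl}S_f(\bar\lambda)$ is compact, the second shows that the closure is usc and closed at $\bar\lambda$.

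(d) If $S_f(\bar\lambda)$ is closed, the second inclusion shows that $S_f$ itself is usc and closed at $\bar\lambda$. Conversely, a map that is closed at a point has a closed value there. □

For inequality constraints the theorem takes the following form.

**Corollary 4.5** *Let $A=I^d$, let $\Lambda$ be a complete metric space, and let*

$$K_j(x,\lambda)=\{y\in A:g_j(x,y,\lambda)\le0\},\qquad j=1,2,$$

*where each $g_j$ has finitely many components. Assume that $f,g_1,g_2$ are continuous and that, for each $\lambda$, they are real analytic in $(x,y)$ near $A\times A$. Then* (b)–(d) *of Theorem* 4.4 *hold on an open dense set $\Lambda_0$, with $a=(f,g_1,g_2)$. If the data are also locally Hölder in $\lambda$, uniformly in $(x,y)$, then $S_f$ is locally Hölder for the Hausdorff distance on the open set $\{\lambda\in\Lambda_0:S_f(\lambda)\ne\emptyset\}$.*

*Proof* The family is of analytic type, with $\Phi$ a coordinate projection and $\Omega_1,\Omega_2$ polyhedra. For the last assertion, insert the Hölder bound for $\rho$ in (4.6). □

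At an exceptional parameter, the solution set can still be approximated from perturbed data by means of the relaxed problem.

**Corollary 4.6** *Let the family be of analytic type, and let $\Omega$ and $b_\lambda$ be as in the proof of Theorem* 4.4. *For every $\bar\lambda\in\Lambda$ there are integers $N,M\ge1$ with the following property. If $0<\varepsilon\le2^{-M-2}$, $\rho(\lambda,\bar\lambda)\le\varepsilon$ and $s=(4\varepsilon)^{1/M}$, then*

$$S_f(\bar\lambda)\subseteq R_N(b_\lambda;s,2\varepsilon)+s\mathbb B\quad\text{and}\quad R_N(b_\lambda;s,2\varepsilon)\subseteq S_f(\bar\lambda)+s\mathbb B.$$

*Proof* Choose $N,M$ with $b_{\bar\lambda}\in\mathcal P_{N,M}$. By (4.2),

$$R_N(b_{\bar\lambda};s,0)\subseteq R_N(b_\lambda;s,2\varepsilon)\subseteq R_N(b_{\bar\lambda};s,s^M).$$

Now apply (4.3) and (4.4). □

**Remark 4.7** Theorem 4.4 covers Example 3.4 for every continuous $F$ that is analytic in $x$. In that example $Z$ fails to be lsc at every parameter, and the first level has no strict solution. The choice $F\equiv(0,-1)$ shows that the closedness of $S_f(\bar\lambda)$ in (d) is not automatic. The theorem also applies to the restriction of a family to any Baire subspace of $\Lambda$. For complete metric $\Lambda$, this includes the exceptional set $\Lambda\setminus\Lambda_0$ itself.

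We close with three examples showing the limits of Theorem 4.4. In each of them $A=K_1=K_2=I$ and $f(x,x,\lambda)=0$.

**Example 4.8** (Analyticity cannot be replaced by $C^\infty$ smoothness) Let $\Lambda=I$. For a rational $\lambda$ with denominator $r$ in lowest terms, put $x_\lambda=\frac12+\frac1{2r}$ and $D(\lambda)=\{0,\frac12,x_\lambda\}$. For irrational $\lambda$ put $D(\lambda)=\{0,\frac12\}$.

The graph of $D$ is closed, since the points $(x_\lambda,\lambda)$ accumulate only on the line $x=\frac12$. Hence there is a $C^\infty$ function $\varphi\ge0$ on $\mathbb R^2$ whose zero set is $\{(x,\lambda):\lambda\in I,\ x\in D(\lambda)\}$. Define

$$\begin{aligned}
f_1(x,y,\lambda)&=\varphi(y,\lambda)-\varphi(x,\lambda)+\bigl[x(2x-1)(2y-1)(x-y)\bigr]^2,\\
f_2(x,y,\lambda)&=(x-y)(2y-1).
\end{aligned}$$

If $x\notin D(\lambda)$, then $f_1(x,\frac12,\lambda)<0$. If $x\in D(\lambda)$, then $f_1(x,\cdot,\lambda)\ge0$. So $S_1=D$. Moreover,

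$$Z_1(0,\lambda)=Z_1(\tfrac12,\lambda)=D(\lambda),\qquad Z_1(x_\lambda,\lambda)=\{\tfrac12,x_\lambda\}\quad(\lambda\text{ rational}).$$

The point $\frac12$ is never a solution, because $f_2(\frac12,0,\lambda)<0$. The point $0$ is a solution exactly for irrational $\lambda$, because $f_2(0,y,\lambda)$ vanishes at $y=0,\frac12$ and is negative for $y>\frac12$. For rational $\lambda$, the function $f_2(x_\lambda,\cdot,\lambda)$ vanishes on $Z_1(x_\lambda,\lambda)$. Therefore

$$S_f(\lambda)=\begin{cases}\{0\},&\lambda\text{ irrational},\\ \{x_\lambda\},&\lambda\text{ rational}.\end{cases}$$

Since $x_\lambda>\frac12$, this single-valued map is nowhere usc, nowhere lsc and nowhere closed. The data are $C^\infty$ in all variables and satisfy every hypothesis of [7, Theorem 3.2] except the one on $Z$.

**Example 4.9** (Any closed nowhere dense set can be exceptional) We adapt [7, Example 3.6]. Let $\Sigma$ be a nonempty closed nowhere dense subset of a metric space $\Lambda$, and put

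$$f(x,y,\lambda)=\bigl(\operatorname{dist}(\lambda,\Sigma)(x-y),\ y-x\bigr).$$

This family is of analytic type. We have $S_f=\{0\}$ on $\Sigma$ and $S_f=\{1\}$ elsewhere. So upper semicontinuity, lower semicontinuity and closedness each fail exactly on $\Sigma$. In particular, the exceptional set may have positive Lebesgue measure when $\Lambda=I$.

**Example 4.10** (Estimate (4.6) cannot be made Lipschitz in $\rho$) Consider the real Banach space of bounded holomorphic functions on $\{|z|<4\}$ that are real on the real axis. Let $\Lambda$ be its open ball of radius $\frac1{10}$ about $0$. Take $n=1$ and

$$h_\lambda(x)=(x-\tfrac12)^2+\lambda(x),\qquad a(x,y,\lambda)=f(x,y,\lambda)=h_\lambda(y)-h_\lambda(x).$$

Cauchy's estimates give $0<h_\lambda''<3$ on $I$ and $h_\lambda'(0)<0<h_\lambda'(1)$. So $S_f(\lambda)=\{x(\lambda)\}$, where $h_\lambda'(x(\lambda))=0$.

Fix $\lambda\in\Lambda$ and an integer $k\ge1$. For small $t>0$, the function $\mu(z)=\lambda(z)+t\sin(k(z-x(\lambda)))$ lies in any given neighborhood of $\lambda$. We have $0<\rho(\lambda,\mu)\le2t$ and $h_\mu'(x(\lambda))=tk$. Hence

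$$|x(\mu)-x(\lambda)|\ge\frac{tk}3\ge\frac k6\,\rho(\lambda,\mu).$$

Since $k$ is arbitrary, $S_f$ is Lipschitz with respect to $\rho$ on no nonempty open set.

## 5 Conclusion

At a prescribed parameter, suppose that the earlier levels have an usc solution map with a compact value. Then persistence of the ties off the diagonal is exactly what makes the solution map usc and closed for every continuous next level that vanishes on the diagonal.

For a family of analytic type on a finite-dimensional cube, with parameters in a Baire space, no hypothesis on the ties is needed on an open dense set. There the solution map is lsc and locally Hölder with respect to the data, and it is usc and closed wherever its value is closed. The exceptional set cannot be removed, and $C^\infty$ data do not suffice. The proof gives no explicit Hölder exponent, and we do not know whether the exponent can always be taken arbitrarily close to $1$.
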